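# Where to hide a clique from an errorless algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feige and Grinberg introduced a version of the planted clique problem in which an adversary inspects a $G(n,\frac12)$ graph and then decides which $k$ vertices become a clique. They gave a polynomial time algorithm for $k=\Omega(\sqrt n)$. We study smaller $k$ for *errorless* algorithms, which may give up but never output a clique that is not maximum. Let $k=\lceil n^\beta\rceil$ for a fixed $0<\beta\le\frac12$. We prove that adversarial planting has an errorless polynomial time algorithm if and only if random planting has one. Both are equivalent to certifying in polynomial time, for an inverse polynomial fraction of all graphs, that there is no clique of size $k$. Moreover, for every fixed $\delta>0$, any such certification algorithm can be amplified so that it fails with probability at most $2^{-(1/2-\delta)k^2}$. The constant $\frac12$ is optimal, and errorlessly deciding whether there is a $k$-clique with failure probability $2^{-(1/2+\delta)k^2}$ is NP-hard under randomized reductions. The equivalence and the amplification extend to all $k\ge3\log n$, with a constant factor loss in $k$.

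## 1 Introduction

Feige and Grinberg [FG20] asked whether a clique becomes harder to find when an adversary chooses its location in a random graph. By analysing the theta function, they showed that a clique of size $\Omega(\sqrt n)$ cannot be hidden in this way. For smaller cliques no efficient algorithm is known even for random planting, and the question becomes one about reductions. Could a future algorithm solve the random problem, and yet be useless against the adversary?

We show that this cannot happen for algorithms that certify the optimality of their output. The proof uses the algorithm only as a black box. It also addresses the hope, expressed in [FG20], that hardness results for mostly random inputs may lead to hardness results for purely random inputs. For the task of excluding $k$-cliques, we show that hardness on a $2^{-(1/2-\delta)k^2}$ fraction of the graphs already implies hardness on almost all graphs, up to a constant factor in $k$.

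### 1.1 Random and adversarial planting

We write $\omega(G)$ and $\alpha(G)$ for the clique number and the independence number of a graph $G$ with vertex set $V=\{1,\dots,n\}$. For $K\subseteq V$, let $G'+K$ be the graph obtained from $G'$ by making $K$ a clique.

Both planted models output $G'+K$, where $G'\sim G(n,\frac12)$ and $|K|=k$. In the random model $G(n,\frac12,k)$ [Jer92, Kuč95], the set $K$ is uniformly random. In the adversarial model $AG(n,\frac12,k)$ [FG20], it is an arbitrary function of $G'$. In the latter model $K$ need not be a maximum clique, and the goal is to find one. The model $A\bar G(n,p,k)$ for independent sets is similar: $G'\sim G(n,p)$, and the adversary deletes all edges within $K$.

Polynomial time algorithms for the random model are known when $k=\Omega(\sqrt n)$ [AKS98, FK00]; see [KM26] for recent running times. It is conjectured that there are none when $k\le n^{1/2-\varepsilon}$.

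### 1.2 Errorless algorithms and certification

Algorithms may be randomized, and probabilities are over both the input and the coins. A probability is *noticeable* if it is at least $n^{-a}$ for some constant $a$ and all large $n$.

An algorithm is *errorless* if, for every input and every outcome of its coins, it either gives a correct answer or gives up (see [BT06] for the role of this notion in average case complexity). For maximum clique this is a real restriction, because the algorithm must know that no larger clique exists. The algorithm of [FK00] is an example, with the theta function serving as the proof of optimality.

An *$s$-certifier* is an algorithm that accepts an $n$-vertex graph $G$ only if $\omega(G)<s(n)$. The function $s$ is *certifiable* if some polynomial time $s$-certifier accepts $G\sim G(n,\frac12)$ with noticeable probability. This task is also called refutation. An eigenvalue computation shows that $\lceil3\sqrt n\rceil$ is certifiable. Sum-of-squares lower bounds [BHK+19] suggest that $n^{1/2-\varepsilon}$ is not.

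Throughout, $n$ is sufficiently large, $\log$ is in base 2, and the parameters $s,k,p$ are computable in time polynomial in $n$. We take $p$ to be a dyadic rational, so that $G(n,p)$ can be sampled exactly.

### 1.3 Our results

Our first theorem turns an errorless algorithm for random planting into one that handles all plantings at once.

**Theorem 1.1.** *There is an absolute constant $C$ for which the following holds. Let $s\ge3\log n$. Suppose that $s$ is certifiable, or that an errorless polynomial time algorithm finds a maximum clique in $G\sim G(n,\frac12,s)$ with noticeable probability. Then for every $Cs\le k\le n$ there is an errorless polynomial time algorithm which, with probability at least $1-n^{-3k}$ over $G'\sim G(n,\frac12)$ and its coins, finds a maximum clique of $G'+K$ simultaneously for all sets $K$ of size $k$.*

The first $k$ vertices of a random graph form a clique with probability larger than $2^{-k^2/2}$, so every $k$-certifier fails at least this often. Our second theorem shows that any certifier can be brought essentially to this limit.

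**Theorem 1.2.** *For every $\delta>0$ there is a constant $C_\delta$ for which the following holds. If $s\ge\log n$ is certifiable and $C_\delta s\le k\le n$, then some polynomial time $k$-certifier accepts $G\sim G(n,\frac12)$ with probability at least $1-2^{-(1/2-\delta)k^2}$.*

When $k$ is a power of $n$, there is no loss at all in the size of the clique.

**Corollary 1.3.** *Fix $0<\beta\le\frac12$ and let $k=\lceil n^\beta\rceil$. The following are equivalent.*

1. *The function $k$ is certifiable.*
2. *An errorless polynomial time algorithm finds a maximum clique in $G\sim G(n,\frac12,k)$ with noticeable probability.*
3. *The conclusion of Theorem 1.1 holds for this $k$.*
4. *The conclusion of Theorem 1.2 holds for this $k$ and every $\delta>0$.*

A simple reduction shows that worst case hardness begins immediately beyond this range.

**Proposition 1.4.** *Let $k$ be as in Corollary 1.3, and fix $\delta>0$. Suppose that an errorless polynomial time algorithm decides whether $\omega(G)\ge k$, and gives up on $G\sim G(n,\frac12)$ with probability at most $2^{-(1/2+\delta)k^2}$. Then NP $=$ RP.*

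For this decision problem the answer is *yes* with negligible probability, so an errorless algorithm that answers with noticeable probability gives a certifier. Consequently, all failure probabilities from $1-1/\mathrm{poly}(n)$ down to $2^{-(1/2-\delta)k^2}$ define equivalent tasks, whereas at $2^{-(1/2+\delta)k^2}$ the task is NP-hard.

Our last theorem concerns independent sets, and covers densities down to constant average degree.

**Theorem 1.5.** *There is an absolute constant $C$ for which the following holds. Let $\frac3n\le p\le\frac12$ and $\ell=\ln(np)$. Suppose that a polynomial time algorithm accepts only graphs with $\alpha(G)<s$, and accepts $G\sim G(n,p)$ with noticeable probability. Let $C(s+\ell^3/p)\le k\le n$. Then there is a polynomial time algorithm which, with probability at least $1-e^{-k}$, finds an independent set of size at least $k-C\ell/p$ in $G\sim A\bar G(n,p,k)$, simultaneously for all choices of the adversary.*

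Some additive loss is needed here. For $p=n^{-\theta}$ with $0<\theta<1$, and $k\le\frac23n$ in the above range, reaching size $k$ is impossible unless NP $=$ RP [FG20].

These results are reductions. They do not decide whether the statements of Corollary 1.3 are true for $\beta<\frac12$. Also, the equivalence between the two plantings is proved only for errorless algorithms.

### 1.4 Related work

The closest work is that of Hirahara and Shimizu [HS24]. They prove that many forms of the planted clique conjecture are equivalent, including a search version with exponentially small failure probability and a version for incompressible graphs. They also relate refutation to average polynomial time algorithms for clique. Their equivalences allow the exponent of $k$ to change. In particular, exponentially small failure probability is obtained by passing to random induced subgraphs that are polynomially smaller.

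That approach is too costly for our purposes. Subgraphs on an $r$ fraction of the vertices supply about $r^{-2}$ independent trials, so failure probability $e^{-D}$ costs a factor of about $\sqrt D$ in the clique size. Handling the adversary requires $D\simeq k\log n$, which leaves a clique smaller than $\sqrt k$. For $D\simeq k^2$, as in Theorem 1.2, only a constant size clique remains. Nagda and Raghavendra [NR25] study a different regime, and determine the best distinguishing advantage under the planted clique conjecture.

Our main tool adapts the algorithm of Etesami, Mahloujifar and Mahmoody [EMM20] for computational concentration of measure. From them we take the idea of exposing the input one block at a time, acting on multiplicative changes in the conditional acceptance probability, and aborting if this probability becomes too small. To reach a set of noticeable measure with failure probability $e^{-D}$, their theorem changes $O(\sqrt{n(D+\log n)})$ blocks, in time polynomial in $n$ and $e^D$. With vertices as blocks, this could erase the whole clique. We insert dummy vertices instead of overwriting input vertices, and use thresholds of different orders for gains and for losses. Only $O(D)$ input vertices are then lost, and the time is polynomial in $n$. The resulting statement resembles Talagrand's inequality on control by several points [Tal95].

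We also use enumeration over the top eigenspace (see [ABS15]), the guessing of a constant number of clique vertices [AKS98], and the final branching step of [FG20]. Anderson, Manohar and Xu [AMX26] recently observed that the known search and refutation algorithms for random constraint satisfaction problems can largely be made to output certified near-optimal solutions. Their results concern specific algorithms, whereas ours concern arbitrary ones.

## 2 Overview of the proofs

This section states the two main lemmas and explains how they are used. Complete proofs are in the appendix.

### 2.1 Embedding the input in accepted graphs

An arbitrary certifier may reject a graph for reasons unrelated to cliques, and the adversary can exploit this. We therefore do not run the certifier on the input. We build other graphs, which it accepts, and which together contain almost all the input vertices.

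**Lemma 2.1.** *For every $0<\gamma\le1$ there is an integer $L=L(\gamma)\ge8$ with the following property. Let $R$ be a polynomial time algorithm that accepts $G(n,p)$ with probability at least $n^{-a}$, where $a\ge1$ is constant. There is a polynomial time algorithm EMBED that, given an $n$-vertex graph $G$ and a number $D\ge La\ln n$, either gives up or outputs a set $U\subseteq V$, such that:*

*(a) If $U$ is output, then $V\setminus U$ is a union of $L$ sets, each of which induces in $G$ a copy of an induced subgraph of some $n$-vertex graph that $R$ accepted.*

*(b) Fix $K\subseteq V$ with $|K|\le D/L$, and fix any graph on $K$. Let $G$ agree with this graph on $K$, and contain every other pair independently with probability $p$. Then with probability at least $1-e^{-D}$, EMBED outputs a set $U$ with $|U\setminus K|\le\gamma D$.*

The algorithm builds a graph one vertex at a time. It tracks the probability that $R$ accepts a random completion of the current graph. Whenever it finds a dummy vertex that increases this probability by a factor $1+g$, where $g\simeq\frac{\log n}{n}$, it adds that vertex.

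When no such vertex is found, the expected relative gain from a random vertex is $O(g)$. The tracked probability is a martingale, so the expected relative loss is $O(g)$ as well. The algorithm now tries the next input vertex, and discards it into $U$ only if its relative loss exceeds $\tau\simeq\frac{\log n}{D}$. By Markov's inequality we expect $O(ng/\tau)=O(D)$ discarded vertices. The losses of the retained vertices are small enough for the tracked probability to stay noticeable, and hence it can be estimated by sampling throughout.

### 2.2 Listing the large cliques

Apply Lemma 2.1 to an $s$-certifier, with $D=2k^2$. Every clique has at most $Ls$ vertices outside $U$, and $|U|$ is a small constant times $k^2$. The problem has thus moved to a graph in which $k$ exceeds the square root of the number of vertices.

The graph $G[U]$ is not random, since $U$ depends on $G$ and on the unknown algorithm $R$. It may have many eigenvalues of order $k$. However, we show that the squares of these eigenvalues sum to $O(k^2\log n)$, simultaneously for all possible $U$. This allows enumeration over their eigenspace in polynomial time.

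Let $A$ be the signed adjacency matrix of $G$, with $1$ for edges, $-1$ for non-edges and $0$ on the diagonal. Put $A(X,Y)=\sum_{x\in X,y\in Y}A_{xy}$.

**Lemma 2.2.** *For every $0<\eta\le\frac1{200}$ there is a constant $C'_\eta$ with the following property. Let $s\ge\log n$ be certifiable, let $C'_\eta s\le k\le n$, and let $m=\lceil(1-\eta)k\rceil$. There is a polynomial time algorithm LIST that, given $G$, either gives up or outputs a list of sets of size $m$, such that:*

*(a) If a list is output, then every clique of size at least $k$ contains a set $X$ of size $m$ with $A(X,Y)\ge(1-\eta)m^2$ for some listed $Y$.*

*(b) On $G\sim G(n,\frac12)$, LIST gives up with probability at most $e^{-k^2}$.*

### 2.3 Finding and certifying

For Theorem 1.2 we check that no listed $Y$ has a partner $X$ as in Lemma 2.2. If the check fails, then $G$ contains two sets of size $m$ that are almost completely joined. This event is nearly as unlikely as containing a $k$-clique, and this is the source of the constant $\frac12$.

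For Theorem 1.1, the bound $e^{-k^2}$ is small enough to pay both for planting a clique and for a union bound over its location. Each listed set is expanded by two rounds of degree counting. In every graph, each clique of size at least $k$ lies in one of the resulting sets. In the adversarial model these sets have only $k+O(\log n)$ vertices, so their large cliques can be found by branching.

For Theorem 1.5 we apply Lemma 2.1(b) with $K$ equal to the planted set. This gives a set of $O(k\ell)$ vertices that contains at least half of $K$. Two rounds of degree counting then identify $K$ up to $O(\ell/p)$ vertices.

## 3 Additional results

**An unconditional case.** Since $\lceil3\sqrt n\rceil$ is certifiable, Lemma C.2 shows that $\lceil\varepsilon\sqrt n\rceil$ is certifiable for every fixed $\varepsilon>0$. Hence the conclusions of Theorems 1.1 and 1.2 hold for all $\varepsilon\sqrt n\le k\le n$. This gives an errorless version of the algorithm of [FG20], with a worse polynomial running time.

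**Expected polynomial time.** Under the assumptions of Theorem 1.1, there is an algorithm that always finds a maximum clique and runs in expected polynomial time against every adversary. When our algorithm gives up, use exhaustive search, which takes time $n^{k+\omega(G')+O(1)}$. We have
$$\mathbb E\,n^{2\omega(G')}\le\sum_{j\le n}n^{3j}2^{-\binom j2}\le n^{5\log n}\le n^k.$$
By Cauchy–Schwarz, the expected additional time is at most $n^{k+O(1)}\cdot n^{-3k/2}\cdot n^{k/2}=n^{O(1)}$.

**Stronger adversaries.** Flipping a fixed set of pairs preserves the distribution $G(n,\frac12)$. By a union bound, the certifier of Theorem 1.2 therefore accepts with probability $1-o(1)$ even if an adversary flips one of $2^{(1/2-2\delta)k^2}$ predetermined sets of pairs. For example, if $k/s$ is at least a large constant, the adversary may choose any $0.99k$ vertices and rewrite the graph on them arbitrarily. With $k$ vertices no certifier can withstand this.

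**An open question.** Does Theorem 1.1 hold if the algorithm for the random model only finds the planted clique, without proving optimality? Our proof does not apply, because the graphs built by EMBED are not random, and we rely on the certifier being correct on them.

## A The embedding algorithm

Here we prove Lemma 2.1. If $D\ge n/\gamma$ we output $U=V$, so assume $D<n/\gamma$. Set
$$B=\frac{16e^{1+2/\gamma}}{\gamma},\qquad L=\lceil128e^{1+8B}\rceil,\qquad h=a\ln n,$$
$$g=\frac{8h}{n},\qquad\tau=\frac{Bh}{D},\qquad\zeta=\frac{ge^{-3h}}3,\qquad M=\left\lceil\frac{2n^2}{\zeta^2}\right\rceil.$$
Then $L\ge4B$ and $\tau\le B/L\le\frac14$, and $M$ is polynomial in $n$.

### A.1 Estimating acceptance probabilities

A *partial graph* is a graph $H$ on $\{1,\dots,i\}$, where $0\le i\le n$. Let $\Phi(H)$ be the probability that $R$ accepts a sample from $G(n,p)$ whose subgraph on the first $i$ vertices is overwritten by $H$. In particular, $\Phi(\emptyset)\ge e^{-h}$.

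For $i<n$ and a *row* $x\in\{0,1\}^i$, let $Hx$ be $H$ together with a new vertex whose neighborhood is $x$. A *random row* has independent entries, each equal to 1 with probability $p$. For a random row, $\mathbb E_x\Phi(Hx)=\Phi(H)$.

EMBED begins by drawing $M$ graphs from $G(n,p)$, each with its own coins for $R$. Let $f(H)$ be the fraction of these samples that $R$ accepts after they are overwritten by $H$. Any value of $f$ can be computed in polynomial time. A row $x$ *improves* $H$ if $f(Hx)\ge(1+g)f(H)$.

Next, EMBED draws $M$ independent random rows of length $n$. Their prefixes of length $i$ are the *candidates* for partial graphs on $i$ vertices. The samples are *good* if every partial graph $H$ satisfies:

- **(S1)** $|f(H)-\Phi(H)|\le\zeta$.
- **(S2)** If $H$ has fewer than $n$ vertices and no candidate improves $H$, then a random row improves $H$ with probability at most $\zeta$.

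For a fixed $H$, Hoeffding's inequality shows that (S1) fails with probability at most $2e^{-4n^2}$. Given $f$, (S2) fails with probability at most $(1-\zeta)^M\le e^{-2n^2}$. There are at most $2^{n^2}$ partial graphs, so the samples are good with probability at least $1-e^{-n^2}$.

### A.2 The algorithm

Split $V$ into fixed parts $V_1,\dots,V_L$, each of size at most $2n/L$, and let $U=\emptyset$. For each part, start with $H=\emptyset$ and process its vertices $v$ in order, as follows.

1. While some candidate $x$ improves $H$, replace $H$ by $Hx$. The added vertices are called *dummies*.
2. Form a row $x$ for $v$. Its entries for the input vertices in $H$ are read from $G$. Its entries for the dummies are fresh random bits, each equal to 1 with probability $p$.
3. If $f(Hx)\ge(1-\tau)f(H)$, replace $H$ by $Hx$, with the new vertex representing $v$. Otherwise add $v$ to $U$.

If at any moment $f(H)<e^{-3h}$, or $H$ has $n$ vertices, give up. If all parts are completed, output $U$. The running time is polynomial.

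When part $V_j$ is completed we have $f(H)>0$, so $R$ accepted a graph that extends $H$. Since $H$ contains an induced copy of $G[V_j\setminus U]$, part (a) of the lemma follows.

### A.3 Analysis

Fix good samples, and let $G$ be distributed as in part (b). When $v$ reaches step 3, put
$$\xi=\frac{f(Hx)}{f(H)},\qquad Z_v=\min\left\{1,\frac{(1-\xi)_+}{\tau}\right\}.$$
If the algorithm gives up earlier, put $Z_v=0$. Every vertex added to $U$ has $Z_v=1$. Every retained vertex multiplies $f(H)$ by $\xi\ge1-\tau Z_v\ge e^{-2\tau Z_v}$.

Let $v\notin K$, and condition on everything that precedes its step 2. No pair of $G$ containing $v$ has been read yet, so $x$ is a random row. By (S1) and the bound $f(H)\ge e^{-3h}$,
$$\mathbb E\,\xi\ge1-2\zeta e^{3h}.$$
No candidate improves $H$, and $\xi\le e^{3h}$ always holds. So (S2) gives
$$\mathbb E(\xi-1)_+\le g+\zeta e^{3h}.$$
Therefore $\mathbb E(1-\xi)_+=\mathbb E(\xi-1)_+-\mathbb E(\xi-1)\le g+3\zeta e^{3h}=2g$. The conditional expectation of $Z_v$ is thus at most $2g/\tau=16D/(Bn)$.

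For $z\in[0,1]$ we have $e^{\theta z}\le1+(e^\theta-1)z$. Let $W\subseteq V\setminus K$ be fixed, and let $\mu\ge16D|W|/(Bn)$. Taking conditional expectations successively gives $\mathbb E\exp(\theta\sum_{v\in W}Z_v)\le\exp(\mu(e^\theta-1))$ for $\theta\ge0$. For $t\ge\mu$, the choice $\theta=\ln(t/\mu)$ yields
$$\Pr\Big[\sum_{v\in W}Z_v\ge t\Big]\le\left(\frac{e\mu}{t}\right)^t.$$

We apply this to $W=V\setminus K$, with $\mu=16D/B$ and $t=\gamma D$. We also apply it to each $W=V_j\setminus K$, with $\mu=32D/(BL)$ and $t=D/(4B)$. By the choice of $B$ and $L$, each of these $L+1$ events has probability at most $e^{-2D}$.

Suppose that none of them occurs. Then $|U\setminus K|\le\gamma D$, and for every $j$,
$$\sum_{v\in V_j}Z_v\le\frac D{4B}+|K|\le\frac D{2B}.$$
At any moment, the retained vertices of the current part have therefore multiplied $f$ by at least $e^{-\tau D/B}=e^{-h}$ in total. Also, $f(\emptyset)\ge e^{-h}-\zeta\ge e^{-2h}$. Hence, when $H$ contains $q$ dummies,
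$$1\ge f(H)\ge e^{-3h}(1+g)^q.$$
So $f(H)$ never falls below $e^{-3h}$. Since $\ln(1+g)\ge3g/4$, we also get $q\le4h/g=n/2$. Thus $H$ never has more than $n/2+2n/L<n$ vertices, and the algorithm does not give up.

The total failure probability is at most $e^{-n^2}+(L+1)e^{-2D}\le e^{-D}$. ∎

## B The list algorithm

### B.1 Bounding the large eigenvalues

Let $A_U$ be the principal submatrix of $A$ on $U$. We use two known facts.

- There is an absolute constant $c_0\ge1$ such that, for $G\sim G(n,\frac12)$ and every fixed $U$, the spectral norm satisfies $\|A_U\|\le c_0\sqrt{|U|}$ with probability at least $\frac12$ [FK81].
- If $x$ is uniform in $\{\pm1\}^N$ and $\mathcal A\subseteq\{\pm1\}^N$ is nonempty, then the Euclidean distance from $x$ to the convex hull of $\mathcal A$ exceeds $\rho$ with probability at most $e^{-\rho^2/16}/\Pr[\mathcal A]$. This is Talagrand's convex distance inequality on the cube [Tal95, Theorem 4.1.1].

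**Lemma B.1.** *Let $u\ge1$, $t\ge2c_0\sqrt u$ and $D>0$. With probability at least $1-e^{-D}$ over $G\sim G(n,\frac12)$, for every $U$ with $|U|\le u$ the eigenvalues of $A_U$ satisfy*
$$\sum_{i:|\lambda_i|>t}\lambda_i^2\le128\,\big(u\ln(n+1)+D+1\big).$$

*Proof.* Let $\rho^2=16(u\ln(n+1)+D+1)$ and fix $U$. Apply Talagrand's inequality to the entries of $A_U$ above the diagonal, where $\mathcal A$ corresponds to the matrices of norm at most $t/2$. The norm is convex. So, except with probability $2e^{-\rho^2/16}\le(n+1)^{-u}e^{-D}$, there is a symmetric matrix $A'$ with $\|A'\|\le t/2$ and $\|A_U-A'\|_F^2\le2\rho^2$.

Let $v_i$ be orthonormal eigenvectors of $A_U$. If $|\lambda_i|>t$, then $\|(A_U-A')v_i\|\ge|\lambda_i|/2$. Summing squares gives $\sum_{|\lambda_i|>t}\lambda_i^2\le8\rho^2$. A union bound over the at most $(n+1)^u$ sets $U$ completes the proof. ∎

### B.2 Proof of Lemma 2.2

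Set
$$D=2k^2,\qquad\gamma=\frac{\eta^2}{288c_0^2},\qquad u=\gamma D,\qquad t=\frac{\eta m}5,\qquad C'_\eta=\frac{L(\gamma)}\eta.$$
Then $t\ge\eta k/6=2c_0\sqrt u$. Let
$$S=\left\lceil\frac{256(u\ln(n+1)+D+1)}{t^2}\right\rceil=O_\eta(\log n),\qquad\sigma=t\sqrt{m/S}.$$
As $k\ge\log n$, the value $D$ is large enough for Lemma 2.1. LIST works as follows.

1. Run EMBED with the given $s$-certifier. Give up if EMBED does, or if $|U|>u$. If $|U|<m$, output the empty list.
2. Compute the eigenvalues $\lambda_1,\dots,\lambda_r$ of $A_U$ that exceed $t$ in absolute value, and corresponding orthonormal eigenvectors $v_1,\dots,v_r$. Give up if $\sum_{i\le r}\lambda_i^2>St^2$.
3. For every $z\in\mathbb Z^r$ with $\sum_i|z_i|\le S$, form $w=\sigma\sum_iz_iv_i$. List the set $Y\subseteq U$ of the $m$ largest coordinates of $w$, breaking ties arbitrarily.

We ignore the exponentially small numerical errors in step 2, which are absorbed by the slack in our inequalities. In step 3 we have $r\le S$, so the number of vectors $z$ is at most $2^r\binom{S+r}r\le8^S$. This is polynomial in $n$.

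By Lemma 2.1(b) with $K=\emptyset$ and Lemma B.1, LIST gives up on a random graph with probability at most $2e^{-2k^2}\le e^{-k^2}$. This proves (b).

For (a), let $G$ be any graph on which LIST does not give up, and let $Q$ be a clique of size at least $k$. By Lemma 2.1(a), $|Q\setminus U|\le Ls\le\eta k$. Hence $Q\cap U$ contains a set $X$ of size $m$. Let $x$ be its indicator vector, and let $z_i$ be $\lambda_i\langle x,v_i\rangle/\sigma$ rounded towards zero. By Cauchy–Schwarz,
$$\sum_i|z_i|\le\frac{\sqrt{St^2}\,\sqrt m}\sigma=S,$$
so this $z$ is considered in step 3. The corresponding $w$ satisfies
$$\|A_Ux-w\|^2\le r\sigma^2+t^2m\le2t^2m.$$
Let $y$ be the indicator vector of the set $Y$ listed for $w$. Then $\langle y,w\rangle\ge\langle x,w\rangle$, and both $x$ and $y$ have norm $\sqrt m$. Consequently
$$A(X,Y)=\langle y,A_Ux\rangle\ge\langle x,A_Ux\rangle-2\sqrt2\,tm=m^2-m-\tfrac{2\sqrt2}5\eta m^2\ge(1-\eta)m^2.$$
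This proves (a). ∎

## C Main algorithms

### C.1 Proof of Theorem 1.2

Assume $\delta<\frac12$, and let $H_2$ be the binary entropy function. Choose $0<\eta\le\frac1{200}$ such that
$$(1-\eta)^2\left(\tfrac12-H_2(\eta/2)-\eta\right)\ge\tfrac12-\tfrac\delta2,$$
and let $C_\delta=\max\{C'_\eta,4/\eta\}$. Call a pair $(X,Y)$ of sets of size $m$ *dense* if $A(X,Y)\ge(1-\eta)m^2$.

The certifier runs LIST. It accepts if a list is output and no listed $Y$ belongs to a dense pair. This can be checked in polynomial time, because for a given $Y$ the best $X$ consists of the $m$ vertices $v$ with the largest values $A(\{v\},Y)$. By Lemma 2.2(a), every accepted graph has $\omega(G)<k$.

It remains to bound the probability that $G\sim G(n,\frac12)$ has a dense pair. Fix $X$ and $Y$. The number of unordered pairs $\{x,y\}$ with $x\in X$, $y\in Y$ and $x\ne y$ is between $(m^2-m)/2$ and $m^2$. If $(X,Y)$ is dense, at most $\eta m^2/2$ of these pairs are non-edges. This has probability at most $2^{H_2(\eta/2)m^2-(m^2-m)/2}$.

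There are at most $n^{2m}$ pairs $(X,Y)$, and the choice of $C_\delta$ ensures that $m/2+2m\log n\le\eta m^2$. Thus a dense pair exists with probability at most
$$2^{-(1/2-H_2(\eta/2)-\eta)m^2}\le2^{-(1/2-\delta/2)k^2}.$$
Adding the probability $e^{-k^2}$ that LIST gives up, the total is at most $2^{-(1/2-\delta)k^2}$. ∎

### C.2 Proof of Theorem 1.1

We first reduce the second assumption of the theorem to the first.

**Lemma C.1.** *Let $s\ge3\log n$. If an errorless polynomial time algorithm finds a maximum clique in $G(n,\frac12,s)$ with noticeable probability, then $2s$ is certifiable.*

*Proof.* Given $G$, choose a random set $K$ of size $s$ and run the algorithm on $G+K$. Accept if it outputs a clique of size less than $2s$. Acceptance implies $\omega(G)\le\omega(G+K)<2s$. For random $G$ we accept whenever the algorithm succeeds and $\omega(G)<s$. The latter condition fails with probability at most $n^s2^{-\binom s2}$, which is smaller than every inverse polynomial. ∎

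After doubling $C$ we may therefore assume that $s$ is certifiable. Let $\eta=\frac1{200}$, $m=\lceil(1-\eta)k\rceil$ and $b=\lceil60\ln n\rceil$. Take $C$ large enough that Lemma 2.2 applies and $b\le0.09k$. For $W\subseteq V$, let $\Gamma(W)$ be the set of vertices of $G$ with at least $0.9m$ neighbors in $W$. The algorithm is as follows.

1. Run LIST, and compute $F_Y=\Gamma(\Gamma(Y))$ for every listed $Y$. Give up if LIST does, or if some $F_Y$ has more than $k+b$ vertices.
2. In each $F_Y$, repeatedly pick a non-edge and branch on which of its endpoints to delete. End a branch when a clique remains or $b$ vertices have been deleted.
3. Output the largest clique found if it has at least $k$ vertices. Otherwise give up.

Since $2^b$ is polynomial in $n$, so is the running time.

**The algorithm is errorless.** Let $G$ be any graph on which a clique is output, and let $Q$ be a maximum clique. Then $|Q|\ge k$. Take $X\subseteq Q$ and $Y$ as in Lemma 2.2(a). Every vertex of $X$ contributes at most $m$ to $A(X,Y)$, and a vertex outside $\Gamma(Y)$ contributes less than $0.9m$. Hence $|X\setminus\Gamma(Y)|\le10\eta m=0.05m$.

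Every vertex of $Q$ therefore has at least $0.95m-1\ge0.9m$ neighbors in $\Gamma(Y)$, and so $Q\subseteq F_Y$. As $|F_Y\setminus Q|\le b$, some branch deletes only vertices outside $Q$ and ends at $Q$. The output is thus a maximum clique.

**The algorithm rarely gives up.** For fixed $K$, the graph $G'+K$ is distributed as $G(n,\frac12)$ conditioned on an event of probability $2^{-\binom k2}$. By Lemma 2.2(b), the probability that LIST gives up on $G'+K$ for some $K$ is at most
$$n^k\,2^{k^2/2}\,e^{-k^2}\le n^{-4k}.$$

We also need the following property of $G'$: for every $W$ with $|W|\le1.1k$, fewer than $b$ vertices have at least $0.9m$ neighbors in $W$. Suppose that a set $T$ of $b$ vertices violates it. Since $0.9m-b\ge0.8k$, there are at least $0.8kb$ edges among the at most $1.1kb$ pairs between $T$ and $W\setminus T$. For fixed $W$ and $T$, Hoeffding's inequality bounds the probability of this by $e^{-kb/10}\le n^{-6k}$. There are at most $n^{2k}$ choices of $(W,T)$, so the property fails with probability at most $n^{-4k}$.

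Suppose that neither failure occurs, and let $G=G'+K$ for any $K$ of size $k$. Vertices outside $K$ have the same neighbors in $G$ and in $G'$. Hence $|W|\le1.1k$ implies $|\Gamma(W)|\le k+b\le1.1k$. Applying this twice gives $|F_Y|\le k+b$ for all listed $Y$, so step 1 is passed. Since $\omega(G)\ge k$, the argument for errorlessness shows that step 2 finds a maximum clique. The total failure probability is at most $2n^{-4k}\le n^{-3k}$. ∎

### C.3 Proof of Corollary 1.3

**Lemma C.2.** *Fix $0<\beta\le\frac12$. If $\lceil cn^\beta\rceil$ is certifiable for some constant $c>0$, then it is certifiable for every constant $c>0$.*

*Proof.* By Theorem 1.2, for some constant $c_1\ge1$ there is a polynomial time $\lceil c_1n^\beta\rceil$-certifier $R'$ that fails with probability at most $2^{-n^{2\beta}/4}$. Given the target constant $c$, choose a constant $j\ge1$ with $c_12^{(1-j)\beta}\le c/2$.

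Accept $G$ if, for every set $T$ of $j$ vertices, the common neighborhood $N(T)$ has between $2^{-j-1}n$ and $2^{1-j}n$ vertices and $R'$ accepts $G[N(T)]$. An accepted graph has $\omega(G)<j+\lceil cn^\beta/2\rceil\le cn^\beta$.

For random $G$ and fixed $T$, the size condition fails with probability $e^{-\Omega(n)}$. Given the edges that touch $T$, the graph $G[N(T)]$ is uniformly random. If the size condition holds, $R'$ therefore rejects it with probability $2^{-\Omega(n^{2\beta})}$. A union bound over at most $n^j$ sets $T$ shows that $G$ is accepted with probability $1-o(1)$. ∎

In Corollary 1.3, statement 3 implies statement 2, and statement 4 implies statement 1. Each of statements 1 and 2 implies that $\lceil3n^\beta\rceil$ is certifiable, the latter by Lemma C.1. By Lemma C.2, $s=\lceil cn^\beta\rceil$ is then certifiable for arbitrarily small constant $c$. Theorems 1.1 and 1.2 now give statements 3 and 4. ∎

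## D Hardness

We prove Proposition 1.4. Assume $\delta\le\frac15$. We are given a graph $H$ on $q$ vertices and an integer $1\le j\le q$, and wish to decide whether $\omega(H)\ge j$.

Choose a sufficiently large $n$, polynomial in $q$, with $q\le\delta k/2$. Add to $H$ a clique of $k-j$ new vertices, each adjacent to all of $H$. The resulting graph has a $k$-clique if and only if $\omega(H)\ge j$. Place it on a set $W\subseteq V$, so that $|W|\le(1+\delta/2)k\le1.1k$. Complete it to a graph $G$ by including every other pair independently with probability $\frac12$.

The graph $G$ is distributed as $G(n,\frac12)$ conditioned on an event of probability at least $2^{-(1+\delta/2)^2k^2/2}$. So the algorithm gives up on $G$ with probability at most $2^{-(\delta/2-\delta^2/8)k^2}=o(1)$.

If $\omega(H)\ge j$ then $\omega(G)\ge k$. Otherwise, every $k$-clique of $G$ has a vertex outside $W$. With probability $1-o(1)$, the graph outside $W$ has no clique larger than $3\log n$, and no vertex outside $W$ has $k-3\log n$ or more neighbors in $W$. In that case $\omega(G)<k$.

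Thus the clique problem is in BPP, which implies NP $=$ RP. ∎

## E Independent sets

We prove Theorem 1.5. Note that $\ell\ge1$. Also $k/\ln n\to\infty$, because either $\ell\ge\frac12\ln n$ or $1/p\ge\sqrt n$. For every $w\ge k$, the number of subsets of $V$ of size at most $w$ is at most $e^{\ell w}$. For $w\le n$ this follows from the bound $(en/w)^w$ and $k\ge e/p$, and for $w>n$ it is immediate.

**A small set containing half of $K$.** Let $L=L(1)$. Run EMBED with the given certifier, $\gamma=1$ and $D=L\ell k$. Apply Lemma 2.1(b) to each set $K$ of size $k$, with the empty graph on $K$. Except with probability $e^{\ell k-L\ell k}\le e^{-7k}$, for every $K$ the algorithm outputs a set $U$ with
$$|U|\le k+D\le u:=2L\ell k.$$
By Lemma 2.1(a), $|K\setminus U|\le Ls\le k/2$, provided that $C\ge2L$.

**Degrees in $G'$.** Let $d_{G'}(v,W)$ be the number of neighbors of $v$ in $W$. Call $v$ *deviant for $W$* if $\big|d_{G'}(v,W)-p|W|\big|\ge pk/4$. For $w\in\{2k,u\}$ put
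$$b_w=\left\lceil\frac{550\,\ell w^2}{pk^2}\right\rceil.$$
For sufficiently large $C$ we have $b_{2k}\le b_u=\lceil2200L^2\ell^3/p\rceil\le k/8$ and $4b_{2k}\le C\ell/p$.

We claim that, except with probability $2e^{-3\ell w}$, every set $W$ of size at most $w$ has fewer than $2b_w$ deviant vertices. Otherwise some set $T$ of $b=b_w$ vertices deviates in the same direction.

For fixed $W$ and $T$, the sum $\sum_{v\in T}d_{G'}(v,W)$ is a combination of independent edge indicators with coefficients 1 or 2. Its mean is within $pb$ of $pb|W|$, and its variance is at most $2pbw$. It would have to deviate from its mean by at least $pbk/4-pb\ge pbk/5$. By Bernstein's inequality, in each direction this has probability at most
$$\exp\left(-\frac{(pbk/5)^2}{4pbw+\frac43\cdot\frac{pbk}5}\right)\le\exp\left(-\frac{pbk^2}{110w}\right)\le e^{-5\ell w}.$$
There are at most $e^{2\ell w}$ choices of $(W,T)$, which proves the claim.

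**The algorithm.** For the input graph $G$, define
$$\Lambda(W)=\{v\in V:\ d_G(v,W)\le p|W|-pk/4\}.$$
Suppose that $|W|\le w$ and $|W\cap K|\ge k/2$. A vertex of $\Lambda(W)\setminus K$ is deviant for $W$, since its edges were not changed by the adversary. A vertex $v\in K\setminus\Lambda(W)$ satisfies
$$d_{G'}(v,W\setminus K)=d_G(v,W)>p|W|-pk/4\ge p|W\setminus K|+pk/4,$$
so it is deviant for $W\setminus K$. By the claim, $|\Lambda(W)\,\triangle\,K|\le4b_w$.

Applying this to $U$ gives $|\Lambda(U)\,\triangle\,K|\le k/2$. We may therefore apply it again, to $\Lambda(U)$ with $w=2k$. The set $F=\Lambda(\Lambda(U))$ satisfies $|F\,\triangle\,K|\le C\ell/p$.

Finally, delete from $F$ the endpoints of a maximal matching of $G[F]$, and output the remaining vertices. They form an independent set. Every edge of $G$ has an endpoint outside $K$, so the output has size at least
$$|F|-2|F\setminus K|=k-|F\,\triangle\,K|\ge k-C\ell/p.$$
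The total failure probability is at most $e^{-7k}+4e^{-6k}\le e^{-k}$. ∎
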